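# A SPARSE EIGENVALUE TRANSFER PRINCIPLE FOR GAUSSIAN ANTICONCENTRATION AND COMPARISON BEYOND CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a Gaussian vector with variances at most one, and the events computed from threshold conditions on its coordinates by AND/OR circuits of fixed depth $D$ and size $S$. Suppose that the lower sparse eigenvalue of order $m$ of the covariance matrix is at least $\lambda$, where $m$ is a large enough multiple of $L^{O(D)}/\lambda$ and $L=\log(eS/\lambda)$. The matrix may be singular, with rank polylogarithmic in $S$. We prove that on all these events, up to an inverse power of $S$, the Gaussian law equals a signed mixture, of total weight at most two, of Gaussian laws with smallest eigenvalue at least $\lambda/L^{O(D)}$. Under conditions of the same form we obtain anticoncentration inequalities of every fixed order, a comparison bound linear in the covariance error, a Gaussian surface area bound for circuits of halfspaces, and a central limit theorem at rate $n^{-1/2}$ for nested minima and maxima. The bounds lose only logarithmic factors in $S$. For the anticoncentration and comparison bounds, an order $m\ge(\log S)^{D-1-o(1)}$ is necessary.

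**MATHEMATICS SUBJECT CLASSIFICATION 2020.** Primary 60E15; Secondary 60G15, 60F05, 62E17, 68Q06

**KEYWORDS.** Anticoncentration, sparse eigenvalue, min–max statistic, Gaussian comparison, Fourier growth

## 1. INTRODUCTION

Let $X\sim N(0,\Sigma)$ be a vector in $\mathbb R^d$ with $\Sigma_{jj}\le1$, and let $G(x)=\mathbb P\{x+X\in A\}$ for a Borel set $A$. When $A$ is an orthant and $d\ge2$, an inequality of Bentkus [2] gives

$$\|\nabla^kG\|:=\sup_x\sum_{j_1,\dots,j_k}\big|\partial_{j_1}\cdots\partial_{j_k}G(x)\big|\le C_k\Big(\frac{\log d}{\lambda_{\min}(\Sigma)}\Big)^{k/2}.\tag{1.1}$$

For $k=1$, Nazarov's inequality [17] requires only a lower bound on the variances. Zhang [25] proposed replacing $\lambda_{\min}(\Sigma)$ at higher orders by the sparse eigenvalue

$$\lambda_{\min,m}(\Sigma)=\min\{v^\top\Sigma v:\ |v|_2=1,\ v\text{ has at most }m\text{ nonzero entries}\}.$$

He treated derivatives with distinct indices at every order and repeated indices up to order three, and left the remaining cases open. Fang, Koike, Liu and Zhao [10] proved a near $n^{-1/2}$ central limit theorem for rectangles under a three-coordinate condition. More recent work on rectangles dispenses with eigenvalue conditions [7, 8, 16].

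These results for singular covariance matrices rest on convexity, which is already lost for Gordon's statistic $\min_{i\le N}\max_{j\le p}X_{ij}$ [11]. For that statistic, the general anticoncentration bound of Belloni, Bugni and Chernozhukov [1] is linear in $N$, and their inference procedures estimate the anticoncentration constant from data. The Kolmogorov bounds of Peccati and Turchi [19] are also polynomial in $N$. This paper shows that sparse eigenvalues can replace the smallest eigenvalue for a reason that does not involve convexity.

Let $\mathcal A(D,S)$ be the class of sets described by AND/OR circuits of unbounded fan-in whose leaves are conditions $\{x_j\le t\}$ or $\{x_j>t\}$. A circuit has at most $D$ gates on any path and at most $S$ gates and leaves in all. A coordinate may occur with many thresholds. Rectangles have depth one, and unions of rectangles have depth two.

A *nested extremum* is a function $F$ computed in the same way with min and max gates and leaves $x_j-c$. Its sublevel sets belong to $\mathcal A(D,S)$, and Gordon's statistic is the case $D=2$. Means can be absorbed into the thresholds. Throughout, $0<\lambda\le1$ and

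$$L=\log(eS/\lambda).$$

**Theorem 1.** *Let $r\ge L$ be an integer. Suppose that $\Sigma_{jj}\le1$ for all $j$ and that $\lambda_{\min,m}(\Sigma)\ge\lambda$ for some $m\ge C_Dr^2L^{4D-2}/\lambda$. Then there are Gaussian vectors $X^{(i)}\sim N(0,\Sigma_i)$ and real numbers $c_i$, $0\le i\le r$, with*

$$\sum_ic_i=1,\qquad\sum_i|c_i|\le2,\qquad\lambda_{\min}(\Sigma_i)\ge\frac{\lambda}{C_Dr^3L^{2D-1}},\qquad|\Sigma_i-\Sigma|_\infty\le\frac{\lambda}{r^2},$$

*such that*

$$\sup_{A\in\mathcal A(D,S)}\Big|\mathbb P\{X\in A\}-\sum_{i=0}^rc_i\,\mathbb P\{X^{(i)}\in A\}\Big|\le e^{-r}.\tag{1.2}$$

In particular, $\mathbb P\{X\in A\}\le2\max_i\mathbb P\{X^{(i)}\in A\}+e^{-r}$. Every upper bound on the probability of such an event that is known for well-conditioned Gaussian vectors therefore passes to $X$. The same argument controls derivatives.

**Theorem 2.** *Let $k\ge1$. Suppose that $\Sigma_{jj}\le1$ for all $j$ and that*

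$$\lambda_{\min,m}(\Sigma)\ge\lambda\quad\text{for some }m\ge C_{k,D}L^{4D}/\lambda.\tag{1.3}$$

*Then, for every $A\in\mathcal A(D,S)$, the function $G$ is $k$ times continuously differentiable and*

$$\|\nabla^kG\|\le C_{k,D}\big(L^{2D-1/2}/\sqrt\lambda\big)^k.\tag{1.4}$$

*The same bound holds for the $k$th derivative of the distribution function of $F(X)$, for every nested extremum $F$ of depth $D$ and size $S$.*

Thus Gordon's statistic has density at most $CL^{7/2}/\sqrt\lambda$, with $L\asymp\log(eNp/\lambda)$, when any $CL^8/\lambda$ of its entries have a covariance matrix with smallest eigenvalue at least $\lambda$. Condition (1.3) allows very low rank. The Gram matrix of $d$ independent uniform unit vectors in $\mathbb R^n$ has $\lambda_{\min,m}\ge1/2$ with high probability once $n\ge Cm\log(ed)$; see [23].

For $D=1$, (1.4) covers repeated indices at all orders. It does not supersede the orthant bounds of [25], which need only $m=k$ and have smaller logarithmic factors. For $D\ge2$ no fixed order suffices, and we show that the exponent $4D$ in (1.3) cannot be lowered below $D-1$. The best exponent remains open.

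When $\lambda_{\min}(\Sigma)$ itself is bounded below, a bound like (1.4) follows quickly from Tal's theorem on the Fourier growth of circuits [22]. Our contribution is the passage to singular matrices, which has two steps. First, a sparse eigenvalue bound provides a perturbation $E$ for which $\lambda_{\min}(\Sigma+E)$ is much larger than every entry of $E$. Second, probabilities along the segment $\Sigma+sE$ are then close to polynomials in $s$, so they can be extrapolated to the singular endpoint.

Several ingredients have antecedents. Gaussian interpolation was combined with Fourier growth by Raz and Tal [21] and Wu [24]. Random restrictions and high-order Taylor remainders are used with Fourier growth in [5, 6]. Chebyshev extrapolation of probabilities appears in [14].

Section 2 proves the transfer principle for general test functions. Section 3 proves Theorems 1 and 2 and a surface area bound. Section 4 contains the comparison theorem and the central limit theorem, and Section 5 gives lower bounds on $m$.

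For vectors, matrices and tensors, $|\cdot|_1$ and $|\cdot|_\infty$ are the entrywise norms. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\mathbf 1=(1,\dots,1)^\top$, and $\varphi,\Phi$ for the standard normal density and distribution function. The vectors $Z,Z'$ are independent standard Gaussian vectors, independent of everything else. Constants $C$ depend only on their subscripts and may change from line to line.

## 2. A TRANSFER PRINCIPLE FOR SPARSE EIGENVALUES

For a bounded Borel function $h$, put $G_h(x;\Sigma)=\mathbb E\,h(x+X)$ with $X\sim N(0,\Sigma)$. For $K\ge1$, let $\mathcal H(K)$ be the class of $h$ satisfying

$$\|\nabla^kG_h(\cdot;\sigma^2I)\|\le k!\,(K/\sigma)^k\qquad\text{for all }k\ge1,\ \sigma>0.\tag{2.1}$$

This condition involves only independent Gaussian variables. We use two standard facts. Convolution gives

$$\|\nabla^kG_h(\cdot;\Sigma+\Sigma')\|\le\|\nabla^kG_h(\cdot;\Sigma)\|,\qquad\Sigma'\succeq0,\tag{2.2}$$

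and, wherever $\Sigma+sE$ is positive definite,

$$\partial_sG_h(x;\Sigma+sE)=\tfrac12\big\langle E,\nabla^2G_h(x;\Sigma+sE)\big\rangle.\tag{2.3}$$

**Theorem 3.** *Let $K\ge1$, let $r\ge1$ be an integer, and let $0<\varepsilon\le1$. Suppose that $\Sigma_{jj}\le1$ for all $j$ and that $\lambda_{\min,m}(\Sigma)\ge\lambda$ for some $m\ge2\cdot10^5r^2K^4/\lambda$. Put $\lambda_*=\lambda/(200rK^2)$.*

*(i) If $h\in\mathcal H(K)$, $k\ge1$ and $\varepsilon^k\ge e^{-r}$, then*

$$\|\nabla^kG_h(\cdot;\Sigma+\varepsilon^2I)\|\le2\,k!\,\big(2K/\sqrt{\lambda_*}\big)^k.$$

*(ii) There are matrices $\Sigma_i\succeq\lambda_*I/(4r^2)$ with $|\Sigma_i-\Sigma|_\infty\le\lambda/(2r^2)+\varepsilon^2$, and numbers $c_i$ with $\sum_{i=0}^rc_i=1$ and $\sum_{i=0}^r|c_i|\le2$, such that for all $h\in\mathcal H(K)$ and all $x$,*

$$\Big|G_h(x;\Sigma+\varepsilon^2I)-\sum_{i=0}^rc_iG_h(x;\Sigma_i)\Big|\le3r\,100^{-r}\log(1+\varepsilon^{-2}).$$

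The dimension $d$ does not appear in Theorem 3. The proof starts from a fact about matrices.

**Lemma 1.** *Let $\theta\ge1$. Suppose that $\Sigma\succeq0$, $\Sigma_{jj}\le1$, and $\lambda_{\min,m}(\Sigma)\ge\lambda$ for some $m\ge1+\theta^2/\lambda$. Then there is a symmetric matrix $E$ with*

$$|E|_\infty\le2\lambda/\theta^2,\qquad\Sigma+E\succeq(2\lambda/\theta)I.$$

Adding a multiple of the identity raises the smallest eigenvalue only by the size of the entries added. Lemma 1 gains a factor $\theta$ over this. Its proof begins with Maurey's sampling argument, in the form used by Oliveira [18]. The dual problem that appears is of the type used to relax sparse eigenvalues in [9].

*Proof of Lemma 1.* Let $v\ne0$. Draw $j_1,\dots,j_m$ independently with probabilities $|v_j|/|v|_1$, and set $V=m^{-1}|v|_1\sum_l\operatorname{sgn}(v_{j_l})e_{j_l}$. This vector is $m$-sparse. With $M=\Sigma-\lambda I$,

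$$0\le\mathbb E\,V^\top MV=\Big(1-\frac1m\Big)v^\top Mv+\frac{|v|_1}{m}\sum_j|v_j|M_{jj}.$$

Since $M_{jj}\le1$ and $1/(m-1)\le\gamma:=\lambda/\theta^2$, we obtain

$$v^\top\Sigma v\ge\lambda|v|_2^2-\gamma|v|_1^2\qquad\text{for all }v.\tag{2.4}$$

Now let $B\succeq0$ have columns $b_j$, and put $w_j=|b_j|_1$ and $W=\operatorname{diag}(w_j)$. After deleting zero rows and columns, we may assume that all $w_j>0$. The matrix $W-B$ is diagonally dominant with nonnegative diagonal, so $Q=W^{-1/2}BW^{-1/2}$ has spectrum in $[0,1]$. Hence $Q^2\preceq Q$, that is, $BW^{-1}B\preceq B$. As $\Sigma\succeq0$, (2.4) gives

$$\langle\Sigma,B\rangle\ge\sum_j\frac{b_j^\top\Sigma b_j}{w_j}\ge\sum_j\Big(\frac{\lambda B_{jj}^2}{w_j}-\gamma w_j\Big).$$

Therefore

$$\langle\Sigma,B\rangle+2\gamma|B|_1\ge\sum_j\Big(\frac{\lambda B_{jj}^2}{w_j}+\gamma w_j\Big)\ge2\sqrt{\lambda\gamma}\,\operatorname{tr}B.$$

By the minimax theorem, with $E$ ranging over symmetric matrices,

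$$\max_{|E|_\infty\le2\gamma}\lambda_{\min}(\Sigma+E)=\min_{B\succeq0,\ \operatorname{tr}B=1}\big\{\langle\Sigma,B\rangle+2\gamma|B|_1\big\}\ge2\sqrt{\lambda\gamma}=2\lambda/\theta.\qquad\blacksquare$$

*Proof of Theorem 3.* Apply Lemma 1 with $\theta=400rK^2$. Then $\Sigma+E\succeq\lambda_*I$ and $|E|_\infty\le\delta:=\lambda_*/\theta$. For $0\le s\le1$,

$$\Sigma(s):=\Sigma+\varepsilon^2I+sE=(1-s)\Sigma+s(\Sigma+E)+\varepsilon^2I\succeq(s\lambda_*+\varepsilon^2)I.$$

Fix $x$ and $k\ge0$, and let $u(s)=\nabla^kG_h(x;\Sigma(s))$. By (2.1)–(2.3), whenever $k+2i\ge1$,

$$|u^{(i)}(s)|_1\le(\delta/2)^i\,(k+2i)!\,K^{k+2i}\,(s\lambda_*+\varepsilon^2)^{-i-k/2}.$$

We have $(k+2i)!\le2^{k+2i}k!\,(2i)!$ and $(2i)!\le i!\,(2i)^i$. Also $4i\delta K^2\le\lambda_*/100$ for $i\le r$. Thus, for such $i$,

$$\frac{|u^{(i)}(s)|_1}{i!}\le k!\,(2K)^k\,\frac{(\lambda_*/100)^i}{(s\lambda_*+\varepsilon^2)^{i+k/2}}.\tag{2.5}$$

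Let $p$ be the Taylor polynomial of $u$ at $s=1$ of degree $r-1$. The integral form of the remainder and (2.5) give, uniformly in $s\in[0,1]$,

$$|u(s)-p(s)|_1\le\int_0^1\frac{t^{r-1}|u^{(r)}(t)|_1}{(r-1)!}\,dt\le k!\,(2K)^k\,r\,100^{-r}\int_0^1\frac{\lambda_*\,dt}{(t\lambda_*+\varepsilon^2)^{1+k/2}}.\tag{2.6}$$

For (i), (2.5) at $s=1$ gives $|p(0)|_1\le(100/99)\,k!\,(2K/\sqrt{\lambda_*})^k$. The last integral in (2.6) is at most $2\varepsilon^{-k}\le2e^r$. Since $2r(e/100)^r<0.1$ and $\lambda_*\le1$, part (i) follows.

For (ii), take $k=0$. The right-hand side of (2.6) is then at most $\varrho=r\,100^{-r}\log(1+\varepsilon^{-2})$. Put $s_*=1/(4r^2)$, and let $s_0<\dots<s_r$ be the extreme points of the Chebyshev polynomial $T_r$, transported to $[s_*,1]$. Let $c_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_ic_i=1$ and $p(0)=\sum_ic_ip(s_i)$.

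Because $0$ lies outside $[s_*,1]$, the $c_i$ alternate in sign, as do the values of the transported $T_r$ at the nodes. Consequently

$$\sum_i|c_i|=T_r\Big(\frac{1+s_*}{1-s_*}\Big)=\cosh\Big(2r\operatorname{artanh}\frac1{2r}\Big)\le\cosh(\log3)<2.$$

Hence $|u(0)-\sum_ic_iu(s_i)|\le3\varrho$. The matrices $\Sigma_i=\Sigma(s_i)$ have the stated properties and do not depend on $h$ or $x$. ∎

## 3. ANTICONCENTRATION INEQUALITIES FOR EVENTS OF BOUNDED DEPTH

We first reduce (2.1) to a statement on the discrete cube. For $y,y'\in\mathbb R^d$ and $b\in\{-1,1\}^d$, let $y^b$ have $j$th coordinate $y_j$ if $b_j=1$ and $y_j'$ otherwise. With $b$ uniform, define

$$\widehat h_{y,y'}(J)=\mathbb E_b\Big[h(y^b)\prod_{j\in J}b_j\Big],\qquad J\subseteq\{1,\dots,d\}.$$

**Lemma 2.** *Let $h$ be bounded and Borel, and let $K_0\ge1$. If*

$$\sum_{|J|=l}|\widehat h_{y,y'}(J)|\le K_0^l\qquad\text{for all }l\ge1\text{ and all }y,y',\tag{3.1}$$

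*then $h\in\mathcal H\big(CK_0\sqrt{\log(ed)}\big)$.*

Tal [22] proved that a Boolean function $f$ computed by a circuit of depth $D$ and size $S$ satisfies $\sum_{|J|=l}|\widehat f(J)|\le(C_D\log^{D-1}(eS))^l$ for all $l\ge1$. If $A\in\mathcal A(D,S)$, then $b\mapsto1_A(y^b)$ is such a function, because each leaf becomes a literal or a constant. Also, $A$ involves at most $S$ coordinates. Lemma 2 therefore gives

$$1_A\in\mathcal H(K)\quad\text{with}\quad K=C_DL^{D-1/2}.\tag{3.2}$$

Theorem 3 applies in the same way to any other class satisfying (3.1).

*Proof of Lemma 2.* Condition (3.1) is invariant under translations and dilations of $h$. It suffices to bound the derivatives of $G=G_h(\cdot;I)$ at $0$. Let $H_a$ be the Hermite polynomials, and let $\alpha$ be a multi-index with support $J$. Then

$$\partial^\alpha G(0)=\mathbb E\Big[h(Z)\prod_{j\in J}H_{\alpha_j}(Z_j)\Big]=\mathbb E\Big[\widehat h_{Z,Z'}(J)\prod_{j\in J}\big\{H_{\alpha_j}(Z_j)-H_{\alpha_j}(Z_j')\big\}\Big].\tag{3.3}$$

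To check the second equality, note that $b_j\{H_a(Z_j)-H_a(Z_j')\}=H_a(Z_j^b)-H_a(Z_j^{-b})$. Given $b$, the vectors $Z^b$ and $Z^{-b}$ are independent and standard, and $H_a$ has mean zero for $a\ge1$.

Put $\ell=\log(ed)$, $\rho=\ell^{-1/2}$ and $Y_j=|Z_j|\vee|Z_j'|$. The generating function of the $H_a$ gives $|H_a(z)|\rho^a/a!\le e^{\rho|z|+\rho^2/2}$. For $|\alpha|=k$ and $|J|=l$, it follows that

$$\frac1{\alpha!}\prod_{j\in J}\big|H_{\alpha_j}(Z_j)-H_{\alpha_j}(Z_j')\big|\le\ell^{k/2}(2e^{5/2})^l\,\Pi,\qquad\Pi=\prod_{j=1}^de^{(Y_j-2\sqrt\ell)_+}.$$

The Gaussian tail bound gives $\mathbb E\,e^{(Y_j-2\sqrt\ell)_+}\le1+2e^{-2\ell}\le1+1/d$, so $\mathbb E\,\Pi\le e$. There are $\binom{k-1}{l-1}$ multi-indices of order $k$ with a given support of size $l$. Summing (3.3) and applying (3.1) inside the expectation yields

$$|\nabla^kG(0)|_1=k!\sum_{|\alpha|=k}\frac{|\partial^\alpha G(0)|}{\alpha!}\le e\,k!\,\ell^{k/2}\sum_{l=1}^k\binom{k-1}{l-1}(2e^{5/2}K_0)^l\le k!\,(CK_0\sqrt\ell)^k.\qquad\blacksquare$$

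*Proof of Theorem 1.* Apply Theorem 3(ii) with $K$ from (3.2) and $\varepsilon=e^{-2r}$. Since $r\ge L$, we have $\varepsilon^2\le\lambda/(2r^2)$, so the matrices $\Sigma_i$ have the required properties. The error in Theorem 3(ii) is at most $15r^2100^{-r}\le e^{-r}/2$.

It remains to remove the smoothing. Each $X_j$ has variance at least $\lambda$, so a given leaf differs at $X$ and $X+\varepsilon Z$ with probability at most $\varepsilon/\sqrt\lambda$. Therefore

$$|\mathbb P\{X\in A\}-\mathbb P\{X+\varepsilon Z\in A\}|\le S\varepsilon/\sqrt\lambda\le e^{-r-1}.$$

Adding the two errors gives (1.2). ∎

To remove the smoothing from derivatives, a bound polynomial in $S$ is enough. It comes from conditioning on one coordinate at a time, as in [25].

**Lemma 3.** *Let $|h|\le1$, and let $h$ be constant on each open cell cut out by at most $S$ hyperplanes $\{x_j=t\}$. If $\Sigma$ is positive definite, $\Sigma_{jj}\le2$ for all $j$, and $\lambda_{\min,k}(\Sigma)\ge\lambda$, then $\|\nabla^kG_h(\cdot;\Sigma)\|\le e^{C_kL}$.*

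*Proof.* We use induction on $k$, starting from $|G_h|\le1$. Let $h^{j,t}$ be the jump of $h$ across $\{x_j=t\}$. Then $h^{j,t}/2$ is a function of the same type in the other coordinates. Let $p_j$ be the density of $X_j$, let $\beta=\Sigma_{-j,j}/\Sigma_{jj}$, and let $\Sigma^{(j)}$ be the conditional covariance matrix given $X_j$. We have

$$\partial_jG_h(x;\Sigma)=\sum_tp_j(t-x_j)\,G_{h^{j,t}}\big(x_{-j}+(t-x_j)\beta;\ \Sigma^{(j)}\big).\tag{3.4}$$

Since $v^\top\Sigma^{(j)}v=\min_c\operatorname{Var}(v^\top X_{-j}+cX_j)$, the matrix $\Sigma^{(j)}$ satisfies the hypothesis with $k-1$ in place of $k$.

Moreover, $|p_j^{(i)}|\le C_i\lambda^{-(i+1)/2}$ and $|\beta|_\infty\le\sqrt{2/\lambda}$. The affine substitution in (3.4) thus multiplies the $\ell_1$ norm of an $i$th derivative by at most $(1+\sqrt{2/\lambda})^i$. Differentiate (3.4) $k-1$ times by Leibniz's rule and sum over the at most $S$ pairs $(j,t)$. ∎

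*Proof of Theorem 2.* Let $h=1_A$ and $G_v=G_h(\cdot;\Sigma+vI)$ for $0<v\le1$. We may assume that $m\ge k+2$. By Lemma 3, the derivatives of $G_v$ of order at most $k+2$ have norm at most $B=e^{C_kL}$. By (2.3),

$$\|\nabla^jG_v-\nabla^jG_{v'}\|\le B|v-v'|,\qquad0\le j\le k.$$

Also $G_v\to G$ pointwise as $v\downarrow0$, because no $X_j$ has an atom. Hence $G\in C^k$ and $\|\nabla^kG\|\le\|\nabla^kG_v\|+Bv$.

Take $v=\varepsilon^2=1/B$ and $r=\lceil k\log(1/\varepsilon)\rceil\le C_kL$. By (3.2), $r^2K^4\le C_{k,D}L^{4D}$, so (1.3) permits the use of Theorem 3(i). It gives

$$\|\nabla^kG\|\le1+C_k\big(K^2\sqrt{r/\lambda}\big)^k,$$

which proves (1.4). For the last assertion, take $A=\{F\le0\}$ and note that $\mathbb P\{F(X)\le t\}=G(-t\mathbf 1)$. ∎

For a nonmonotone event, different parts of the boundary can cancel in $\nabla G$. Theorem 1 controls the unsigned boundary as well.

**Corollary 1.** *Let $a_1,\dots,a_d$ be unit vectors in $\mathbb R^n$ whose Gram matrix satisfies $\lambda_{\min,m}\ge\lambda$ for some $m\ge C_DL^{4D+8}/\lambda$. Let $f$ be a Boolean circuit of depth $D$ and size $S\ge d$, with negations allowed at the inputs. Then, for any $t_1,\dots,t_d$, the set*

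$$\big\{z:\ f\big(1\{a_1^\top z\le t_1\},\dots,1\{a_d^\top z\le t_d\}\big)=1\big\}$$

*has Gaussian surface area at most $C_DL^{2D+5/2}/\sqrt\lambda$.*

Without conditions on the normals, logarithmic bounds are known for intersections of halfspaces [12, 17] and for thresholds of small order [20]. For a general function of $d$ halfspaces one has the bound $O(d)$.

*Proof of Corollary 1.* Put $X_j=a_j^\top Z$. Let $E_j$ be the event that changing the $j$th input bit changes $f$; it depends only on the other bits. The surface area is

$$\Gamma=\sum_j\varphi(t_j)\,\mathbb P\{E_j\mid X_j=t_j\}.$$

The set $B=\bigcup_j\big(\{t_j-\varepsilon<x_j\le t_j+\varepsilon\}\cap E_j\big)$ belongs to $\mathcal A(D+2,CS^2)$.

Given $X_j=y$, every other coordinate has variance at least $\lambda$ and a mean that is 1-Lipschitz in $y$. Thus $y\mapsto\mathbb P\{E_j\mid X_j=y\}$ is $(d/\sqrt\lambda)$-Lipschitz. Each pair of coordinates has density at most $1/(2\pi\lambda)$. Bonferroni's inequality now gives

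$$\mathbb P\{X\in B\}\ge2\varepsilon\Gamma-Cd^2\varepsilon^2/\lambda.\tag{3.5}$$

Apply Theorem 1 to $\mathcal A(D+2,CS^2)$ with $r=\lceil C_DL\rceil$, and put $\varepsilon=e^{-r}$. Each $X^{(i)}$ has the law of $Y+\sigma Z'$, where $Y$ is an independent Gaussian vector and $\sigma=\sqrt\lambda/(C_DL^{D+3})$. Take the constant in $r$ large enough that $\varepsilon\le\sigma/\sqrt L$ and $d^2\varepsilon\le\lambda$.

Given $Y$, the input bits are independent with means $q_j=\Phi((t_j-Y_j)/\sigma)$. We have

$$\mathbb P\{|Y_j+\sigma Z_j'-t_j|\le\varepsilon\mid Y\}\le\frac{C\varepsilon}{\sigma}\Big(\sqrt L\,q_j(1-q_j)+\frac1d\Big).$$

This follows from Mills' ratio when $|t_j-Y_j|\le3\sigma\sqrt L$, and from the decay of $\varphi$ otherwise.

Draw two conditionally independent copies of the bit vector, and restrict $f$ to the cube that they span. The expected total influence of this restriction is $\sum_j2q_j(1-q_j)\mathbb P\{E_j\mid Y\}$. By Boppana's theorem [4], a circuit of depth $D$ and size $S$ has total influence at most $C_D\log^{D-1}(eS)$. A union bound over $j$ therefore gives

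$$\mathbb P\{X^{(i)}\in B\}\le C_D\,\varepsilon L^{D-1/2}/\sigma.$$

Combine this with (1.2) and (3.5), and divide by $\varepsilon$. ∎

## 4. COMPARISON OF DISTRIBUTION FUNCTIONS

The case $k=2$ of Theorem 2 gives an error bound for comparisons of Slepian and Gordon type. Only one of the two covariance matrices needs an eigenvalue condition.

**Theorem 4.** *Let $X\sim N(0,\Sigma)$, where $\Sigma_{jj}\le1$ and $\lambda_{\min,m}(\Sigma)\ge\lambda$ for some $m\ge C_DL^{4D}/\lambda$. Let $Y\sim N(0,\Sigma^Y)$ be arbitrary, and put $\Delta=|\Sigma^Y-\Sigma|_\infty$. Then*

$$\sup_{A\in\mathcal A(D,S)}\big|\mathbb P\{X\in A\}-\mathbb P\{Y\in A\}\big|\le C_DL^{4D}\Delta/\lambda.$$

**Theorem 5.** *Let $X$ be as in Theorem 4, and let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors with covariance matrix $\Sigma$. For every nested extremum $F$ of depth $D$ and size $S$,*

$$\sup_t\Big|\mathbb P\Big\{F\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Big)\le t\Big\}-\mathbb P\{F(X)\le t\}\Big|\le C_D\big(\mathbb E|\xi_1|_\infty^3+L^{3/2}\big)\frac{L^{8D-2}\log^{3/2}(eSn)}{\lambda^2\sqrt n}.$$

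If $|\xi_1|_\infty\le B$, Hoeffding's inequality shows that the sample covariance matrix has entrywise error at most $CB^2\sqrt{\log(edn)/n}$ with probability at least $1-1/n$. For fixed $B$, $\lambda$ and $D$, Theorems 4 and 5 then give the rate $n^{-1/2}$, up to logarithmic factors, for the Gaussian multiplier bootstrap of a fixed nested extremum.

*Proof of Theorem 4.* We may assume that $\Delta\le\lambda/4$. Let $h=1_A$ and $\Sigma_s=(1-s)\Sigma+s\Sigma^Y+vI$ with $0<v\le1/2$. Then $\Sigma_s$ has diagonal entries at most 2, and $\lambda_{\min,2}(\Sigma_s)\ge\lambda/2$.

The class $\mathcal A(D,S)$ is invariant under dilations, and $\Sigma_s\succeq(1-s)\Sigma$. Theorem 2, (2.2) and Lemma 3 thus give

$$\|\nabla^2G_h(\cdot;\Sigma_s)\|\le\min\Big\{\frac{C_DL^{4D-1}}{\lambda(1-s)},\ e^{CL}\Big\}.$$

The integral of the right-hand side over $0\le s\le1$ is at most $C_DL^{4D}/\lambda$. Apply (2.3) and let $v\downarrow0$. ∎

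The next proof follows the induction of Bentkus [3], as adapted to high dimension in [13, 15]. Theorem 2 supplies the derivative bounds.

*Proof of Theorem 5.* Discard unused coordinates, so that $d\le S$. Denote the sample size in the theorem by $N$. Rescaling the offsets in $F$ lets us work with $S_n=\xi_1+\dots+\xi_n$ and independent vectors $X(v)\sim N(0,v\Sigma)$. The function $F$ is 1-Lipschitz for $|\cdot|_\infty$, and $F(x+t\mathbf 1)=F(x)+t$. Put

$$g_v(x)=\mathbb P\{F(x+X(v))\le0\},\qquad\rho_n=\sup_x\big|\mathbb P\{F(x+S_n)\le0\}-g_n(x)\big|,$$

and $b=\mathbb E|\xi_1|_\infty^3+\mathbb E|X|_\infty^3$. By Theorem 2 and scaling,

$$\|\nabla^jg_v\|\le(a/\sqrt v)^j,\quad1\le j\le4,\qquad a=C_DL^{2D-1/2}/\sqrt\lambda.\tag{4.1}$$

In particular, $F(x+X(v))$ has density at most $a/\sqrt v$.

We first localize the third derivative. Choose $u=C\sqrt{\log(edN)}$ so that $\eta=2de^{-u^2/8}$ satisfies $11d^3\eta^{1/4}\le1/N$. If $|F(y)|>u\sqrt v$, then $g_v$ is within $\eta$ of a constant on the $|\cdot|_\infty$-ball of radius $u\sqrt v/2$ about $y$. Compare each third derivative at $y$ with the corresponding difference quotient of step $\tau=\eta^{1/4}\sqrt v/a$. By (4.1), the derivative has absolute value at most

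$$8\eta/\tau^3+3\tau(a/\sqrt v)^4=11\eta^{1/4}(a/\sqrt v)^3.$$

Hence, for all $y$,

$$|\nabla^3g_v(y)|_1\le(a/\sqrt v)^3\big(1\{|F(y)|\le u\sqrt v\}+1/N\big).\tag{4.2}$$

Let $v_0=(4ba^3)^2$. This is at least 1, since $b\ge\lambda^{3/2}$. For $n\le N$, replace the summands by Gaussian vectors one at a time. Their first two moments agree, so Taylor's formula gives

$$R_n:=\sup_x\big|\mathbb E\,g_{v_0}(x+S_n)-g_{v_0+n}(x)\big|\le\frac b6\sum_{k=0}^{n-1}\sup_y\mathbb E\big|\nabla^3g_{v_0+k}(y+S_{n-k-1})\big|_1.$$

By (4.1), the terms with $k>n/2-1$ contribute at most $Cba^3/\sqrt n$. For the other terms, put $\rho^*=\max_{n/2\le j<n}\rho_j$, with $\rho^*=0$ if $n=1$. Then

$$\mathbb P\{|F(y+S_{n-k-1})|\le u\sqrt v\}\le Cau\sqrt{v/n}+2\rho^*.$$

Use (4.2), together with $\sum_k(v_0+k)^{-3/2}\le3/\sqrt{v_0}$ and $\sum_{k<n}(v_0+k)^{-1}\le\log(en)$. We obtain

$$R_n\le\rho^*/4+Cba^4u\log(eN)/\sqrt n.$$

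Finally, adding $X(v_0)$ changes $F$ by at most $u\sqrt{v_0}/2$, outside an event of probability $\eta$. Shifting $x$ by this amount along $\pm\mathbf 1$ and using the density bound gives $\rho_n\le R_n+2\eta+au\sqrt{v_0/n}$. Altogether,

$$\rho_n\le\rho^*/4+M/\sqrt n,\qquad M=Cba^4u\log(eN).$$

Induction yields $\rho_n\le2M/\sqrt n$ for all $n\le N$. Since $\mathbb E|X|_\infty^3\le CL^{3/2}$, the theorem follows. ∎

## 5. LOWER BOUNDS FOR THE ORDER OF THE SPARSE EIGENVALUE

Both examples in this section use

$$X=Z-\bar Z\mathbf 1,\qquad\Sigma=I-d^{-1}\mathbf 1\mathbf 1^\top,\tag{5.1}$$

where a bar denotes the average of the coordinates. Here $\bar X=0$, while $\lambda_{\min,m}(\Sigma)=1-m/d\ge1/2$ for $m\le d/2$.

For $k=1$, Theorem 3(i) requires an order $m$ of about $\{K^2\log(1/\varepsilon)\}^2$. The order $K^2\log(1/\varepsilon)$ is necessary. To see this, let

$$h(x)=e^{-d/K^2}\cos\Big(\frac{x_1+\dots+x_d}{\varepsilon\sqrt d}\Big).$$

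With $y=\sigma/\varepsilon$, maximizing separately over $y$ and $d$ gives

$$\sigma^k\|\nabla^kG_h(\cdot;\sigma^2I)\|=e^{-d/K^2}d^{k/2}\,y^ke^{-y^2/2}\le(kK/e)^k\le k!\,K^k.$$

So $h\in\mathcal H(K)$. Under (5.1), however, $\|\nabla G_h(\cdot;\Sigma+\varepsilon^2I)\|=e^{-d/K^2-1/2}\sqrt d/\varepsilon$. This is at least $(e\varepsilon)^{-1/2}$ whenever $d\le\frac12K^2\log(1/\varepsilon)$.

The next result shows that the exponent of $L$ in (1.3) must grow linearly with the depth, even for nested extrema.

**Proposition 1.** *Let $D,q\ge2$ be integers, let $0<\varepsilon\le1$, and let $X$ be given by (5.1) with $d=q^{D-1}$. There is a nested extremum $F$ of depth $D$ and size $S$ such that*

$$\log S\le C_D\,q\log(q/\varepsilon),\qquad\mathbb P\{|F(X)|\le\varepsilon\}\ge1/2.$$

*Consequently, for any $\beta<D-1$, the condition $\lambda_{\min,m}\ge1/2$ with $m\ge L^\beta$ implies neither a density bound that is a power of $L$, nor a comparison bound that is $\Delta$ times a power of $L$.*

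*Proof.* Put $R=\sqrt{2\log(4d)}$, so that $\mathbb P\{|X|_\infty\le R\}\ge1/2$. Let $\gamma=\varepsilon/D$, and let $\mathcal C$ consist of all $c\in(\gamma\mathbb Z)^q$ with $\sum_jc_j=0$ and $|c|_\infty\le2R+3$. Define

$$U(y)=\min_{c\in\mathcal C}\max_j(y_j-c_j),\qquad V(y)=\max_{c\in\mathcal C}\min_j(y_j-c_j).$$

Always $V(y)\le\bar y\le U(y)$. If $|y|_\infty\le R+1$, the coordinates of $y-\bar y\mathbf 1$ can be rounded up or down to give an element of $\mathcal C$. In that case $U(y)$ and $V(y)$ are both within $\gamma$ of $\bar y$.

Compose $U$ and $V$ on alternate levels of a complete $q$-ary tree of height $D-1$, and call the result $F$. By induction over the levels, $|F(x)-\bar x|\le\varepsilon$ whenever $|x|_\infty\le R$. As $\bar X=0$, the probability bound follows.

Push all offsets to the leaves and merge adjacent gates of the same type. This represents $F$ with depth $D$ and $(q|\mathcal C|)^{D-1}$ leaves. The size bound follows from $|\mathcal C|\le(CRD/\varepsilon)^q$.

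Now choose $\tau>0$ with $\beta(1+\tau)<D-1$, take $\varepsilon=\exp(-q^\tau)$, and let $q\to\infty$. Then $L=O(q^{1+\tau})$, so eventually $\lfloor d/2\rfloor\ge L^\beta$. The density of $F(X)$ has essential supremum at least $1/(4\varepsilon)$, which exceeds every fixed power of $L$.

For the comparison bound, let $Y=X+4\varepsilon Z_1'\mathbf 1$. Then $\Delta=16\varepsilon^2$ and $F(Y)=F(X)+4\varepsilon Z_1'$, so $\mathbb P\{|F(Y)|\le\varepsilon\}\le1/4$. The Kolmogorov distance between $F(X)$ and $F(Y)$ is therefore at least $1/8$. ∎
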